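\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\Large\bf Exponentially Many Column Stochastic Mean Matrices\\[1mm]
Are Necessary and Sufficient to Dissect the Simplex}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}
Yao's successive difference substitution cuts the standard simplex in $\R^n$ into $n!$ simplices, each given by a column stochastic mean matrix. We show that, when the simplices may not overlap, the least possible number of such matrices is $2^{\Theta(n)}$. An explicit family of at most $4^{n-1}$ matrices has the same bound on the contraction coefficient as Yao's family and satisfies his termination theorem. Conversely, every dissection of the simplex into simplices, none of which contains two of the original vertices, has at least $(5/4)^n/(n+1)$ pieces. The pieces may have arbitrary vertices and need not meet face to face.

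As an application, we give positive definite quartics that P\'olya's method proves with one multiplication, while every proof by non-overlapping substitutions and inspection of coefficients uses exponentially many substitutions.

\smallskip
\noindent{\bf Keywords:} successive difference substitution, column stochastic mean matrix, dissection, Euler characteristic, P\'olya's theorem

\noindent{\bf MSC:} 52B45, 15B51, 26D05

\section{Introduction}

Successive difference substitution (SDS), introduced by Yang [2], proves that a form $f$ is nonnegative on $\R^n_+$ by making linear substitutions until all coefficients are nonnegative. Yao [1] based the method on the set ${\rm PT}_n$ of the $n!$ row permutations of
$$
T_n=\begin{bmatrix}
1&\frac12&\cdots&\frac1n\\
0&\frac12&\cdots&\frac1n\\
\vdots&\ddots&\ddots&\vdots\\
0&\cdots&0&\frac1n
\end{bmatrix}.
$$
These matrices give the barycentric subdivision of $\Delta_n=\{x\in\R^n_+:\sum x_i=1\}$. He proved that SDS then terminates positively on every form that is positive on $\Delta_n$: in some round, all the forms have nonnegative coefficients. It terminates negatively on every form that takes a negative value on $\Delta_n$: in some round, one of the forms is negative at $(1,\dots,1)$.

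The proof rests on a contraction property. A column stochastic matrix is called a \emph{mean matrix} if every two of its columns are both positive in some row [1, Lemma 2.2]. In Section 4 of [1], Yao notes that ${\rm PT}_n$ can be replaced by any mean matrices $R_1,\dots,R_k$ whose simplices $R_s\Delta_n$ cover $\Delta_n$. Each undecided form then requires $k$ substitutions, so one wants $k$ to be small. Later, Hou and Shao [3] bounded the number of rounds, and Hou and Xu [4] studied convergence for other subdivisions. We ask how far the number $n!$ can be reduced.

If overlaps are allowed, the answer is $n$. No mean matrix has two of the vertices $e_1,\dots,e_n$ as columns, so $k\ge n$, and the $n$ simplices $\{x\in\Delta_n:x_g\ge 1/n\}$ attain this bound. However, they cover an average point more than $n/e$ times, and this redundancy multiplies from round to round. We therefore keep the property of ${\rm PT}_n$ that the pieces do not overlap.

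\head{Definition 1.1.}
{\it Nonsingular $n\times n$ column stochastic matrices $R_1,\dots,R_k$ form a \emph{dissection} of $\Delta_n$ if the simplices $R_s\Delta_n$, called the pieces, cover $\Delta_n$ and have disjoint relative interiors.}

\medskip
Freudenthal's subdivision [5] has $2^{n-1}$ pieces, none containing two vertices of $\Delta_n$. For $n\ge4$ it does not consist of mean matrices, because some piece contains the midpoints of two disjoint edges. The usual lower bounds for dissections estimate the volume, or a weighted volume, of each piece [6, 7]. Such estimates apply to covers too, so here they cannot give more than $n$. Sperner-type arguments, as in [8], move the vertices of the pieces and need the pieces to meet face to face. The nearest analogue of our lower bound that we know is the theorem of Alon, Bohman, Holzman and Kleitman [9]: a partition of an $n$-dimensional discrete box into boxes that are proper in every coordinate has at least $2^n$ parts. Their parity argument uses the product structure, which is absent here.

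Write $[n]=\{1,\dots,n\}$. The \emph{support} of a vector is the set of positions of its nonzero entries.

\head{Definition 1.2.}
{\it Let $\mathcal S$ be a family of subsets of $[n]$. A set $I\subseteq[n]$ is \emph{scattered} for $\mathcal S$ if every $S\in\mathcal S$ has at most one element in $I$ and at least one element outside $I$. It is scattered for a matrix if it is scattered for the supports of the columns.}

\head{Main Lemma.}
{\it Let $m\ge2$ be even. Every dissection of $\Delta_m$ contains a matrix all of whose scattered sets have at most $m/2$ elements.}

\medskip
Our main results are the following.

\head{Theorem 1.}
{\it Let $n\ge2$.

$1^\circ$ If a dissection of $\Delta_n$ has $k$ pieces and no piece contains two vertices of $\Delta_n$, then
$$k\ge \frac{1}{n+1}\Big(\frac54\Big)^n .$$
In particular, this holds for every dissection by mean matrices.

$2^\circ$ There is a dissection ${\rm H}_n$ of $\Delta_n$ by at most $4^{n-1}$ rational mean matrices. Each of them has a row whose entries are all at least $1/n$, as $T_n$ does.

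$3^\circ$ SDS based on ${\rm H}_n$ terminates positively on every form that is positive on $\Delta_n$. It terminates negatively on exactly those forms that take a negative value on $\Delta_n$.}

\medskip
The proof of the Main Lemma borrows three ideas: the passage from a cone to its tropical convex hull [10], the fact that polarity is a valuation [11], and symmetrization over all permutations of the variables, as used by Minsky and Papert [12].

Section 2 proves the Main Lemma. Section 3 collects facts on dissections, and Section 4 proves Theorem 1. Section 5 compares non-overlapping substitution with P\'olya's method.

\section{Tree Cones and the Proof of the Main Lemma}

In this section $m\ge2$ is even. We turn a dissection into an identity between cones defined by comparisons of coordinates, and show that every such identity contains a cone of a special kind.

\subsection{Tree cones}

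Let $\mathcal P$ be the real vector space spanned by the indicator functions of closed convex polyhedra in $\R^m$, bounded or not. There is a linear functional $\chi$ on $\mathcal P$, the Euler characteristic, with $\chi(\one_P)=1$ for every nonempty closed convex polyhedron $P$ [13, Section I.7].

A \emph{sign vector} is a vector $\gamma\in\{-1,1\}^m$ with sum $0$. Write $\gamma(V)=\sum_{j\in V}\gamma_j$. For a sign vector $\gamma$, define a linear functional on $\mathcal P$ by
$$\nu_\gamma(h)=\chi(h)-\chi\big(h\cdot\one\{\langle\gamma,\xi\rangle=-1\}\big).$$
For a closed convex polyhedral cone $K$, the value $\nu_\gamma(\one_K)$ is $1$ if $\langle\gamma,\xi\rangle\ge0$ for all $\xi\in K$, and $0$ otherwise.

\head{Definition 2.1.}
{\it A \emph{marked tree} $\tau$ is a rooted tree on $[m]$ in which every node other than the root is marked weak or strict. Let $p(a)$ be the parent of $a$, and let $V_a$ consist of $a$ and all its descendants. The \emph{tree cone} of $\tau$ is the set of $\xi\in\R^m$ with
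$$\xi_a\le\xi_{p(a)}\ \text{ for weak }a,\qquad \xi_a<\xi_{p(a)}\ \text{ for strict }a.$$
Its indicator function is denoted by $\one_\tau$. The tree is \emph{balanced} if some sign vector $\gamma$ satisfies}
\begin{equation}
\gamma(V_a)\le0\ \text{ for weak }a,\qquad \gamma(V_a)>0\ \text{ for strict }a.
\end{equation}

\head{Lemma 2.1.}
{\it Let $\tau$ have $q$ strict nodes. Then $\one_\tau\in\mathcal P$, and $\nu_\gamma(\one_\tau)$ equals $(-1)^q$ if $\gamma$ satisfies {\rm(1)}, and $0$ otherwise.}

\pf The root coordinate and the differences $d_a=\xi_{p(a)}-\xi_a$ are linear coordinates on $\R^m$. Since $\gamma$ has sum $0$,
$$\langle\gamma,\xi\rangle=-\sum_a\gamma(V_a)\,d_a .$$
For a set $W$ of strict nodes, let $K_W$ be the closed cone on which all $d_a\ge0$, and $d_a=0$ for $a\in W$. Then $\one_\tau=\sum_W(-1)^{|W|}\one_{K_W}$, and $\nu_\gamma(\one_{K_W})=\prod_{a\notin W}\one\{\gamma(V_a)\le0\}$. Summing over $W$ gives
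$$\nu_\gamma(\one_\tau)=\prod_{a\text{ weak}}\one\{\gamma(V_a)\le0\}\prod_{a\text{ strict}}\big(\one\{\gamma(V_a)\le0\}-1\big),$$
which is the claim.\done

\head{Lemma 2.2.}
{\it If a linear combination $\sum_\tau c_\tau\one_\tau$ equals $1$ at every point of $\R^m$, then one of the trees occurring in it is balanced.}

\pf Suppose none is. Average the identity over all $m!$ permutations of the coordinates. Relabelling an unbalanced tree gives an unbalanced tree, so the averaged identity also contains no balanced tree. Let $F_g$ be the sum of its terms whose tree has root $g$. By Lemma 2.1,
\begin{equation}
\nu_\gamma(F_g)=0\quad\text{for every $g$ and every sign vector }\gamma.
\end{equation}

The symmetry determines $F_g$ completely. Fix $\xi$, and let $M$ be the set of indices at which $\xi$ is largest. On a tree cone the root coordinate is a largest one, so $F_g(\xi)=0$ for $g\notin M$. If $g,g'\in M$, the transposition of $g$ and $g'$ fixes $\xi$, so $F_g(\xi)=F_{g'}(\xi)$. Since $\sum_gF_g=1$, we get
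$$F_g(\xi)=\frac{\one\{g\in M\}}{|M|}.$$

This is the probability that $g$ is the first element of $M$ in a uniformly random ordering of $[m]$. For a fixed ordering, $g$ is the first element of $M$ exactly when $\xi_a<\xi_g$ for all $a$ before $g$ and $\xi_a\le\xi_g$ for all $a$ after $g$. These conditions define the tree cone of a star with root $g$. So $F_g$ is the average of the indicators of these $m!$ stars.

Take a sign vector $\gamma$, let $J=\{a\ne g:\gamma_a=1\}$, and put $q=|J|$. A star satisfies (1) exactly when the set of indices before $g$ is $J$. Hence
$$\nu_\gamma(F_g)=(-1)^q\,\frac{q!\,(m-1-q)!}{m!}\ne0,$$
contrary to (2).\done

\head{Definition 2.2.}
{\it Let $\mathcal S$ be a family of nonempty subsets of $[m]$, and let $\xi\in\R^m$. An index $j$ is \emph{tight} if there is $S\in\mathcal S$ with $j\in S$ and $\xi_j=\min_{i\in S}\xi_i$. Put $\varphi_{\mathcal S}(\xi)=1$ if all indices in $[m]$ are tight, and $\varphi_{\mathcal S}(\xi)=0$ otherwise.}

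\head{Lemma 2.3.}
{\it If $\mathcal S$ has a scattered set $I$ with $|I|>m/2$, then $\varphi_{\mathcal S}$ is a linear combination of functions $\one_\tau$ with $\tau$ unbalanced.}

\pf If some index lies in no member of $\mathcal S$, then $\varphi_{\mathcal S}=0$. So assume that $\mathcal S$ covers $[m]$. Then $U=[m]\setminus I$ is nonempty; let $w=|U|$. By inclusion and exclusion,
\begin{equation}
\varphi_{\mathcal S}=\sum_{D\subseteq U}(-1)^{|D|}\one_{Z_D},
\end{equation}
where $Z_D$ is the set of $\xi$ for which every element of $I$ is tight and no element of $D$ is tight. We show that each $Z_D$ is a disjoint union of cones of unbalanced trees.

{\it Step 1: the trees.} Fix $D$, and fix a linear order $\prec$ on $U$ in which $U\setminus D$ comes before $D$. Given $\xi$, list $U$ as $u_1,\dots,u_w$ by decreasing value of $\xi$, breaking ties by $\prec$. The points that produce a given list are those satisfying, for $1\le a<w$,
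\begin{equation}
\xi_{u_{a+1}}\le\xi_{u_a}\ \text{ if }u_a\prec u_{a+1},\qquad
\xi_{u_{a+1}}<\xi_{u_a}\ \text{ otherwise}.
\end{equation}
These regions partition $\R^m$. Fix one of them.

For $S\in\mathcal S$, let $\ell(S)$ be the last element of $S\cap U$ in the list. It exists because $I$ is scattered. If some $d\in S\cap D$ minimizes $\xi$ on $S$, then so does $\ell(S)$, and the rule for ties gives $\ell(S)\in D$. Hence some element of $D$ is tight if and only if, for some $S$, the element $\ell(S)$ lies in $D$ and minimizes $\xi$ on $S$.

If some $S\subseteq U$ has $\ell(S)\in D$, then $Z_D$ does not meet the region. Suppose there is no such $S$. Every member of $\mathcal S$ not contained in $U$ has exactly one element in $I$. So, within the region, $Z_D$ is defined by the following two conditions for each $i\in I$:
\begin{itemize}
\item[(a)] $\xi_i<\xi_{\ell(S)}$ for every $S\ni i$ with $\ell(S)\in D$;
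\item[(b)] $\xi_i\le\xi_{\ell(S)}$ for at least one $S\ni i$.
\end{itemize}
If some $S\ni i$ has $\ell(S)\in D$, then (a) implies (b). The two conditions then say $\xi_i<\xi_{p(i)}$, where $p(i)\in D$ is the last of the elements $\ell(S)$ occurring in (a). Otherwise (a) is empty, and (b) says $\xi_i\le\xi_{p(i)}$, where $p(i)\notin D$ is the first of the elements $\ell(S)$ with $S\ni i$.

Together with (4), these inequalities define a tree cone. The tree is the path $u_1,\dots,u_w$, rooted at $u_1$, with each $i\in I$ attached to $p(i)$ as a leaf. The leaf $i$ is strict exactly when $p(i)\in D$.

{\it Step 2: this tree is unbalanced.} Suppose that a sign vector $\gamma$ satisfies (1). For $i\in I$ we then have $\gamma_i=1$ if $p(i)\in D$, and $\gamma_i=-1$ otherwise. Put $\Gamma_a=\gamma(V_{u_a})$ and $\Gamma_{w+1}=0$, and note that $\Gamma_1=0$.

Cut the path into maximal runs $u_a,\dots,u_b$ lying inside $D$ or outside $D$. The sum of $\gamma$ over a run and the elements of $I$ attached to it is $\Gamma_a-\Gamma_{b+1}$.

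Suppose the run lies inside $D$. By (4) and the choice of $\prec$, the node $u_a$ is weak unless $a=1$, and $u_{b+1}$ is strict unless $b=w$. So $\Gamma_a\le0\le\Gamma_{b+1}$, and the sum is at most $0$. Each attached element contributes $+1$, so there are at most $b-a+1$ of them.

Suppose the run lies outside $D$. Then $u_a$ is strict unless $a=1$, and $u_{b+1}$ is weak unless $b=w$. So $\Gamma_a\ge0\ge\Gamma_{b+1}$, and the sum is at least $0$. Each attached element contributes $-1$, so again there are at most $b-a+1$ of them.

Adding over the runs gives $|I|\le w=m-|I|$, contrary to the hypothesis.\done

\subsection{Proof of the Main Lemma}

The next lemma discards the numerical entries of the matrices and keeps only the supports.

\head{Lemma 2.4.}
{\it Let $R_1,\dots,R_k$ be a dissection of $\Delta_m$. Then the constant function $1$ on $\R^m$ is a linear combination of functions $\varphi_{\mathcal S}$, where each $\mathcal S$ consists of the supports of some columns of a single $R_s$.}

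\pf Let $\lambda_{s,1}(x),\dots,\lambda_{s,m}(x)$ be the coordinates of $R_s^{-1}x$. Choose $z\in\R^m$ at which no $\lambda_{s,a}$ vanishes. Let $x$ have positive coordinates. For all small $\varepsilon>0$, the point $x+\varepsilon z$ is positive and no $\lambda_{s,a}$ vanishes at it. So it lies in exactly one cone $R_s\R^m_+$. This means that
$$\sum_{s=1}^k\ \prod_{a:\ \lambda_{s,a}(z)>0}\one\{\lambda_{s,a}(x)\ge0\}\prod_{a:\ \lambda_{s,a}(z)<0}\one\{\lambda_{s,a}(x)>0\}=1 .$$
Write $\one\{\lambda>0\}=\one\{\lambda\ge0\}-\one\{\lambda=0\}$ and expand. We obtain integers $c_\sigma$ with
\begin{equation}
\sum_\sigma c_\sigma\one_\sigma(x)=1\quad\text{for all positive }x,
\end{equation}
where each $\sigma$ is the closed cone spanned by some columns of a single $R_s$. Let $S(u)$ be the support of a column $u$, and let $\mathcal S(\sigma)$ be the family of supports of the columns spanning $\sigma$.

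Let $\delta$ be the smallest nonzero entry of $R_1,\dots,R_k$, and put $L=m/\delta$. Fix $\xi\in\R^m$. Choose $t>1$ so large that $t^{\xi_j-\xi_i}>L^2$ whenever $\xi_j>\xi_i$, and consider the box
$$Q=\{x:\ t^{\xi_j}\le x_j\le L\,t^{\xi_j}\ \text{ for all }j\}.$$
We claim that $\sigma$ meets $Q$ if and only if $\varphi_{\mathcal S(\sigma)}(\xi)=1$.

Suppose that all indices are tight. Let $\mu(u)$ be the minimum of $\xi$ on $S(u)$, and put $x=\delta^{-1}\sum_ut^{\mu(u)}u$, summing over the columns spanning $\sigma$. Each of the at most $m$ terms contributes at most $\delta^{-1}t^{\xi_j}$ to $x_j$. Since $j$ is tight, one of them contributes at least $t^{\xi_j}$. So $x\in\sigma\cap Q$.

Conversely, let $x=\sum_uy_uu\in Q$ with all $y_u\ge0$, and fix $j$. Some column $u$ has $j\in S(u)$ and $y_u\ge t^{\xi_j}/m$. For every $i\in S(u)$,
$$L\,t^{\xi_i}\ge x_i\ge\delta y_u\ge t^{\xi_j}/L.$$
By the choice of $t$ this forces $\xi_i\ge\xi_j$. So $j$ is tight, and the claim is proved.

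By (5), $\sum_\sigma c_\sigma\one_{\sigma\cap Q}=\one_Q$. Applying $\chi$ gives $\sum_\sigma c_\sigma\varphi_{\mathcal S(\sigma)}(\xi)=1$. The coefficients $c_\sigma$ do not depend on $\xi$, so the lemma follows.\done

\medskip
\noindent{\it Proof of the Main Lemma.} Suppose that every matrix of the dissection has a scattered set with more than $m/2$ elements. A set scattered for a family is scattered for each subfamily. So Lemmas 2.4 and 2.3 express the constant $1$ as a linear combination of functions $\one_\tau$ with all $\tau$ unbalanced. This contradicts Lemma 2.2.\done

\section{Preliminary Notions of Dissections}

Reordering the columns of a matrix does not change its simplex. A nonsingular matrix has a nonzero term in the expansion of its determinant. In proving the lower bound we may therefore assume that all matrices have positive diagonal. For $E\subseteq[n]$, let $\Delta_E$ be the face of $\Delta_n$ spanned by the $e_j$ with $j\in E$.

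\head{Definition 3.1.}
{\it Let $R$ be a nonsingular column stochastic matrix with positive diagonal, and let $S_j$ be the support of column $j$. Draw an arrow from $j$ to every $i\in S_j$. A set $E\subseteq[n]$ is \emph{closed} for $R$ if no arrow leaves it. A subset $A$ of a closed set $E$ \emph{generates} $E$ if every element of $E$ can be reached from $A$ along arrows.}

\medskip
If $E$ is closed, the principal submatrix $R[E]$ is nonsingular and column stochastic. If $A$ generates $E$, then every closed set containing $A$ contains $E$.

\head{Lemma 3.1.}
{\it Let $R_1,\dots,R_k$ be a dissection of $\Delta_n$, and let $E\subseteq[n]$ with $|E|\ge2$. Then $\Delta_E$ has a dissection by matrices of the form $R_s[E]$ with $E$ closed for $R_s$.}

\pf By induction it suffices to treat $E=[n]\setminus\{j\}$. Let $H$ be the hyperplane $x_j=0$. Consider the points $x\in\Delta_E$ that lie on no facet hyperplane of any cone $R_s\R^n_+$ other than $H$. They are dense in $\Delta_E$.

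A cone containing such a point $x$ has $x$ on its boundary. So $H$ is one of its facet hyperplanes, and is the only one through $x$. The cone then contains all points near $x$ with $x_j\ge0$. Hence exactly one cone contains $x$, and this cone has a facet in $H$. It follows that the facets lying in $H$ give a dissection of $\Delta_E$.

If $R_s\R^n_+$ has a facet in $H$, then $n-1$ columns of $R_s$ vanish in row $j$. Since the diagonal is positive, these are the columns indexed by $E$. So $E$ is closed for $R_s$, and the facet is given by $R_s[E]$.\done

\head{Lemma 3.2.}
{\it Let $R_1,\dots,R_k$ be a dissection of $\Delta_n$ in which no piece contains two vertices of $\Delta_n$. Let $E\subseteq[n]$ be nonempty and of even size. Then, for some $s$, the set $E$ is closed for $R_s$ and is generated by at most $|E|/2+1$ elements.}

\pf Apply the Main Lemma to the dissection of Lemma 3.1. It gives $s$ such that $E$ is closed for $R_s$ and all scattered sets of $R_s[E]$ have at most $|E|/2$ elements. Let $A$ be a minimal generating set of $E$ for $R_s$.

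Each $j\in E$ is reached from some $a\in A$, and then all of $S_j$ is reached from $a$. By minimality, $S_j\cap A\subseteq\{a\}$. At most one column of $R_s$ is a vertex $e_i$. If there is one, remove $i$ from $A$. The remaining set meets each $S_j$, $j\in E$, at most once and contains none of them. So it is scattered for $R_s[E]$, and $|A|-1\le|E|/2$.\done

\medskip
We also use two known results.

\head{Lemma 3.3} (Bollob\'as [14]).
{\it Let $(A_1,B_1),\dots,(A_N,B_N)$ be pairs of finite sets with $|A_p|\le a$ and $|B_p|\le b$. Suppose that $A_p\cap B_q=\emptyset$ if and only if $p=q$. Then $N\le\binom{a+b}{a}$.}

\head{Lemma 3.4} (staircase triangulation [15, Section 6.2]).
{\it The product of two simplices with vertices $u_0,\dots,u_a$ and $w_0,\dots,w_b$ has a triangulation with $\binom{a+b}{b}$ simplices. There is one simplex for each lattice path from $(0,0)$ to $(a,b)$ with steps $(1,0)$ and $(0,1)$. Its vertices are the points $(u_i,w_j)$ with $(i,j)$ on the path.}

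\section{Proof of the Main Results}

\subsection{Proof of $1^\circ$ in Theorem 1}

Lemma 3.2 assigns a piece to every face with an even number of vertices. We show that no piece is assigned to too many faces.

Fix $i\ge0$ with $2i+2\le n$. For each $E\subseteq[n]$ with $|E|=2i+2$, choose by Lemma 3.2 an index $s(E)$ and a set $A_E$ of size at most $i+2$ that generates the closed set $E$ for $R_{s(E)}$. Put $B_E=[n]\setminus E$, so that $A_E\cap B_E=\emptyset$.

Suppose that $s(E)=s(E')$ and $A_E\cap B_{E'}=\emptyset$. Then the closed set $E'$ contains $A_E$, and hence contains $E$. The two sets have the same size, so $E=E'$. By Lemma 3.3, with $a=i+2$ and $b=n-2i-2$, each index is chosen for at most $\binom{n-i}{i+2}$ sets $E$. Therefore
\begin{equation}
k\ \ge\ \binom{n}{2i+2}\Big/\binom{n-i}{i+2}\ =\ \binom ni\Big/\binom{2i+2}{i}.
\end{equation}

We have $\binom{2i+2}{i}\le4^i$. Indeed, equality holds for $i=0$, and passing from $i$ to $i+1$ multiplies the left side by $\frac{(2i+3)(2i+4)}{(i+1)(i+3)}\le4$. So $k\ge\binom ni4^{-i}$ whenever $2i+2\le n$. The same inequality holds when $2i\ge n-1$, because then $\binom ni\le2^{n-1}\le4^i$. Summing over $0\le i\le n$ gives
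$$(n+1)\,k\ \ge\ \sum_{i=0}^n\binom ni4^{-i}=\Big(\frac54\Big)^n .$$

Finally, a piece containing $e_i$ has $e_i$ as a column, since $e_i$ is an extreme point of $\Delta_n$. Two different columns $e_i$ and $e_j$ have disjoint supports. So every dissection by mean matrices satisfies the hypothesis.\done

\subsection{Proof of $2^\circ$ and $3^\circ$ in Theorem 1}

The matrices of ${\rm PT}_n$ sort all the coordinates of a point. For contraction it is enough to find one coordinate that is at least the average, and repeated halving does this.

\medskip
\noindent{\it Proof of $2^\circ$.} We construct ${\rm H}_n$ by induction, so that every piece lies in a set $\{x_g\ge1/n\}$. Let ${\rm H}_1$ consist of the matrix $[1]$. For $n\ge2$, split $[n]$ into sets $A$ and $B$ of sizes $r=\lceil n/2\rceil$ and $t=\lfloor n/2\rfloor$. Let $\bar x_A$ and $\bar x_B$ be the averages of the coordinates of $x$ over $A$ and over $B$. The orthant is the union of the two cones
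$$P_A=\{x\in\R^n_+:\bar x_A\ge\bar x_B\},\qquad P_B=\{x\in\R^n_+:\bar x_B\ge\bar x_A\},$$
whose interiors are disjoint.

The set $P_A$ is the cone over its section $\bar x_A=1$. This section is the product
$$r\Delta_A\times W,\qquad W={\rm conv}\big(\{0\}\cup\{te_j:j\in B\}\big),$$
of simplices of dimensions $r-1$ and $t$. Dissect $\Delta_A$ by ${\rm H}_r$. For each piece $\sigma$, triangulate $r\sigma\times W$ into $\binom{n-1}{t}$ simplices by Lemma 3.4. The cones over all these simplices cover $P_A$ and have disjoint interiors. Scale the $n$ generators of each cone to have sum $1$, and take them as the columns of a matrix.

By induction, $\sigma$ lies in a set $\{x_g\ge1/r\}$ with $g\in A$. So every point of the cone over $r\sigma\times W$ satisfies
$$x_g\ \ge\ \bar x_A\ \ge\ \frac1n\sum_{j=1}^nx_j .$$
Thus row $g$ of each matrix obtained from $\sigma$ has all entries at least $1/n$. In particular, these are mean matrices, and they are rational. Treat $P_B$ in the same way, using ${\rm H}_t$. This gives ${\rm H}_n$.

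The number $h(n)$ of matrices satisfies $h(1)=1$ and
\begin{equation}
h(n)=\binom{n-1}{t}h(r)+\binom{n-1}{r}h(t).
\end{equation}
The two binomial coefficients add up to $\binom nr\le2^{n-1}$. Since $2(r-1)\le n-1$, induction gives $h(n)\le2^{n-1}4^{r-1}\le4^{n-1}$.\done

\medskip
\noindent{\it Proof of $3^\circ$.} This is a case of the generalization stated in [1, Section 4]; we include the short argument. Each $R\in{\rm H}_n$ can be written as
$$R=\tfrac1n\,e_g(1,\dots,1)+\big(1-\tfrac1n\big)R'$$
with $R'$ column stochastic. So $R$ multiplies $\ell_1$ distances in $\Delta_n$ by at most $1-1/n$, which is the contraction coefficient of $T_n$. As $P$ runs over the products of $N$ matrices of ${\rm H}_n$, the simplices $P\Delta_n$ therefore cover $\Delta_n$ and have $\ell_1$ diameter at most $2(1-1/n)^N$.

Let $F$ be the symmetric multilinear form with $F(x,\dots,x)=f(x)$. Each coefficient of $f(PX)$ is a positive multiple of a value of $F$ at columns of $P$. If $f>0$ on $\Delta_n$, uniform continuity makes all these values positive for large $N$. If $f$ is negative at a point of $\Delta_n$, then for large $N$ it is negative on a whole simplex $P\Delta_n$, so $f(PX)$ is negative at $(1,\dots,1)$. Conversely, such a negative value shows that $f$ is negative somewhere on $\Delta_n$.\done

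\subsection{Corollaries and the algorithm}

Two points of $\Delta_n$ are at Euclidean distance at most $\sqrt2$, with equality only for two different vertices. So $1^\circ$ has a purely geometric form.

\head{Corollary 4.1.}
{\it Every dissection of a regular simplex with $n\ge2$ vertices into simplices of smaller diameter has at least $(5/4)^n/(n+1)$ pieces.}

\medskip
The bound also applies to substitutions chosen for one particular form.

\head{Corollary 4.2.}
{\it Let $f$ be a form in $n\ge2$ variables. Suppose that for all $i<j$ some monomial in $x_i$ and $x_j$ alone has a negative coefficient in $f$. If $R_1,\dots,R_k$ is a dissection of $\Delta_n$ and every $f(R_sX)$ has nonnegative coefficients, then $k\ge(5/4)^n/(n+1)$.}

\pf Suppose that $e_i$ and $e_j$ are both columns of $R_s$. Setting the variables of the other columns to zero in $f(R_sX)$ leaves the restriction of $f$ to $x_i,x_j$, which has a negative coefficient. So no piece contains two vertices, and $1^\circ$ applies.\done

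\medskip
Corollary 4.2 covers every version of SDS that dissects the current simplex at each step, even if it chooses the dissection adaptively and discards forms as soon as their coefficients are nonnegative. The substitutions at which a successful run stops form a dissection of $\Delta_n$.

To use $2^\circ$, replace ${\rm PT}_n$ by ${\rm H}_n$ in step T2 of the algorithm NEWTSDS of [1]. This lowers the number of substitutions per undecided form and keeps the contraction bound. We do not claim that it lowers the total running time on every input.

Theorem 1 does not determine the base of the exponential. For dissections by mean matrices it lies between $5/4$ and $4$. For the dissections of Corollary 4.1 it lies between $5/4$ and $2$, the upper bound coming from [5].

\section{Comparison with P\'olya's Theorem and Examples}

\head{Theorem} (P\'olya [16]).
{\it If a form $f$ is positive on $\Delta_n$, then $(x_1+\dots+x_n)^Nf$ has positive coefficients for all large $N$.}

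\medskip
Section 5 of [1] compares the two methods by the classes of forms they decide, and that comparison favours SDS. In the size of the proof, however, P\'olya's method can be exponentially better than every non-overlapping version of SDS.

\head{Example 1.} Choose any numbers $c_{ij}$ with $6<c_{ij}<10$, and let
$$f=(x_1+\dots+x_n)^4-\sum_{i<j}c_{ij}\,x_i^2x_j^2 .$$
In $(x_1+\dots+x_n)f$, the monomials $x_i^3x_j^2$ and $x_i^2x_j^3$ have coefficient $10-c_{ij}$, and $x_i^2x_j^2x_l$ with $l\ne i,j$ has coefficient $30-c_{ij}$. All other coefficients are multinomial coefficients. So $f$ is positive on $\Delta_n$, and P\'olya's method proves this with $N=1$ by inspecting $\binom{n+4}{5}$ coefficients.

On the other hand, $x_i^2x_j^2$ has coefficient $6-c_{ij}<0$ in $f$. By Corollary 4.2, every dissection that makes all coefficients nonnegative consists of at least $(5/4)^n/(n+1)$ substitutions.

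\head{Example 2.} The family ${\rm H}_3$ consists of the three matrices
$$
\begin{bmatrix}1&\frac12&\frac13\\[2pt]0&\frac12&\frac13\\[2pt]0&0&\frac13\end{bmatrix},\qquad
\begin{bmatrix}1&\frac23&\frac13\\[2pt]0&0&\frac13\\[2pt]0&\frac13&\frac13\end{bmatrix},\qquad
\begin{bmatrix}0&\frac23&0\\[2pt]0&0&\frac23\\[2pt]1&\frac13&\frac13\end{bmatrix},
$$
together with the first two after exchanging rows $1$ and $2$. The centre of $\Delta_3$ is a vertex of four pieces and lies inside an edge of the fifth, so this dissection is not face to face. Table 1 lists further values of (7).

\begin{center}
{\bf Table 1.} Substitutions per undecided form\\[1mm]
{\small
\begin{tabular}{|c|r|r|r|r|r|r|r|r|}\hline
$n$&3&4&5&6&7&8&10&12\\\hline
${\rm PT}_n$&6&24&120&720&5040&40320&3628800&479001600\\\hline
${\rm H}_n$&5&12&38&100&315&840&9576&92400\\\hline
\end{tabular}}
\end{center}

\section*{References}
{\small
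\begin{enumerate}
\item Yao Y. Successive difference substitution based on column stochastic matrix and mechanical decision for positive semi-definite forms. {\it Science in China: Mathematics}, {\bf 40}(3): 251--264 (2010); arXiv:0904.4030
\item Yang L. Solving harder problems with lesser mathematics. In: Proceedings of the 10th Asian Technology Conference in Mathematics. ATCM Inc, 37--46, 2005
\item Hou X, Shao J. Completeness of the WDS method in checking positivity of integral forms. arXiv:0912.1649
\item Hou X, Xu S. Simplex subdivisions and nonnegativity decision of forms. arXiv:0912.4430
\item Freudenthal H. Simplizialzerlegungen von beschr\"ankter Flachheit. {\it Ann. of Math.}, {\bf 43}: 580--582 (1942)
\item Smith W D. A lower bound for the simplexity of the $n$-cube via hyperbolic volumes. {\it European J. Combin.}, {\bf 21}: 131--137 (2000)
\item Glazyrin A. Lower bounds for the simplexity of the $n$-cube. {\it Discrete Math.}, {\bf 312}: 3656--3662 (2012)
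\item Bliss A, Su F E. Lower bounds for simplicial covers and triangulations of cubes. {\it Discrete Comput. Geom.}, {\bf 33}: 669--686 (2005)
\item Alon N, Bohman T, Holzman R, Kleitman D J. On partitions of discrete boxes. {\it Discrete Math.}, {\bf 257}: 255--258 (2002)
\item Develin M, Sturmfels B. Tropical convexity. {\it Doc. Math.}, {\bf 9}: 1--27 (2004)
\item Lawrence J. Valuations and polarity. {\it Discrete Comput. Geom.}, {\bf 3}: 307--324 (1988)
\item Minsky M, Papert S. Perceptrons. Cambridge, MA: MIT Press, 1969
\item Barvinok A. A Course in Convexity. Providence: American Mathematical Society, 2002
\item Bollob\'as B. On generalized graphs. {\it Acta Math. Acad. Sci. Hungar.}, {\bf 16}: 447--452 (1965)
\item De Loera J A, Rambau J, Santos F. Triangulations: Structures for Algorithms and Applications. Berlin: Springer, 2010
\item Hardy G H, Littlewood J E, P\'olya G. Inequalities, 2nd ed. Cambridge: Cambridge University Press, 1952
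\end{enumerate}}

\end{document}
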